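\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\eh}{\varepsilon_H}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Est}{Est}

\begin{document}

\title{The Price of Negative Curvature for Sub-sampled Second-Order
Algorithms on Riemannian Manifolds and Application}
\author{Claude}
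\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of sampled gradients and Hessians needed to reach
$(\eg,\eh)$-optimality on Riemannian manifolds is determined up to logarithmic
factors, under mean-square bounds on the samples. Over complete manifolds with
sectional curvature at least $-\kappa$, it is
\[
\eg^{-3}+\eh^{-5}+\eg^{-2}\eh^{-1}\min\{\sqrt{\kappa},\eh^{-1}\}.
\]
The lower bound holds for finite sums and all randomized algorithms, and the
dependence on the other problem constants is also sharp. Thus non-convex
optimization can be polynomially harder on a manifold than in a Euclidean
space, already on products of hyperbolic planes and lines, while nonnegative
curvature costs nothing. As an application, the joint diagonalization problem
on the Stiefel manifold is shown to admit the Euclidean exponents.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian manifolds; sectional curvature;
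sub-sampling; second-order optimality; sample complexity; joint diagonalization

\section{Introduction}

Let $\M$ be a complete Riemannian manifold. We study the finite-sum problem
\begin{equation}\label{P}
\min_{x\in\M} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i$ are twice continuously differentiable, possibly non-convex, and
too numerous to be evaluated at every iteration. The goal is an
$(\eg,\eh)$-optimal point (Definition~\ref{def:opt}), and the cost is the total
number of evaluations of components and their derivatives.

Cubic regularization \cite{NP,CGT} finds such points from exact derivatives.
Xu et al.\ \cite{Xu} analyzed it with sub-sampled Hessians in Euclidean spaces.
On general manifolds, Kasai and Mishra \cite{KM} sub-sampled both derivatives in
a trust-region algorithm, and Li and Wang \cite{LW} did so in an adaptive cubic
regularization algorithm. The latter takes
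$\mathcal O(\max\{\eg^{-2},\eh^{-3}\})$ iterations. Its sample sizes are at
least of order $\eg^{-2}$ and $\eh^{-2}$, so the resulting bound on the cost is
no better than $\eg^{-4}+\eg^{-2}\eh^{-3}+\eh^{-5}$. Variance-reduced Riemannian
methods can be found in \cite{HG,ZT}. In Euclidean spaces, Arjevani et al.\
\cite{Arj} obtained the upper bound
$\widetilde{\mathcal O}(\eg^{-3}+\eg^{-2}\eh^{-2}+\eh^{-5})$ and, for
zero-respecting algorithms, the lower bound $\Omega(\eg^{-3}+\eh^{-5})$.
Matching Euclidean bounds with sample reuse have been announced recently; see
\cite{Chen} and the references therein.

The Riemannian results above recover Euclidean rates, as does the analysis of
deterministic cubic regularization in \cite{ABBC}. They leave open whether
geometry affects the best possible rate; see also the discussion of curvature
in \cite{CB19}. For geodesically convex problems, negative curvature is known to
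obstruct acceleration \cite{HM,CB22}. For non-convex problems we know of no
earlier lower bound that exceeds the high-dimensional Euclidean complexity.

We settle this question for problem \eqref{P}. Let $\Delta$ bound the initial
gap, $L$ the Lipschitz constant of $\Hess f$, $K_g^2$ the variance of the
sampled gradients, and $K_H^2$ the second moment of the sampled Hessians. For
sectional curvature at least $-\kappa$, the sample complexity is
\begin{equation}\label{rate}
\frac{\Delta K_gK_H}{\eg^3}+\frac{\Delta L^2K_H^2}{\eh^5}
+\frac{\Delta K_gK_H}{\eg^2\eh}\min\Big\{\sqrt\kappa,\frac{L}{\eh}\Big\},
\end{equation}
up to logarithmic factors, for all tolerances below a threshold independent of
$\kappa$ (Theorems~\ref{thm:up} and~\ref{thm:low}). In particular, the mixed term
$\eg^{-2}\eh^{-2}$ of \cite{Arj} can be removed on every manifold of nonnegative
curvature, but it is necessary on general manifolds. For $\eg=\varepsilon$ and
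$\eh=\varepsilon^{3/5}$, the two complexities are $\varepsilon^{-3}$ and
$\varepsilon^{-16/5}$. The effect is specific to second-order optimality: a
small gradient can be found at a cost independent of the curvature.

The reason is as follows. Steps along negative eigenvectors can be taken with
random signs. In nonnegative curvature they spread diffusively, so an old
gradient estimate remains useful for a long time. In negative curvature they can
drift at linear speed. Correspondingly, a function with slope only about
$\eh/\sqrt\kappa$ can violate the second-order condition along a long corridor.
Our hard instance consists of many such corridors, each of which forces a new
gradient estimate while using little of the gap $\Delta$.

Several tools are borrowed. Updating gradient estimates by sampled Hessians
comes from \cite{Arj}, nested reference points from \cite{ZXG}, and random signs
from, e.g., \cite{AZ}. Chain constructions, soft projections and smooth selection
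of the active link come from \cite{CDHS,Arj2}. Spreading a hidden vector over all
components is in the spirit of the ``dense weak hiding'' used for Euclidean
finite sums; see \cite{Wu} and the references therein. We claim no priority for
the case $\kappa=0$, whose proof is included so that all bounds refer to one
model. The contribution is the last term of \eqref{rate}, as both an upper and a
lower bound.

Section~2 fixes the model and gives two preliminary lemmas. The algorithm and
its complexity are in Section~3, the lower bound is in Section~4, and
Section~5 treats joint diagonalization.

\section{Notation and Preliminaries}

Throughout, $\M$ is connected and complete, and its sectional curvature is at
least $-\kappa$, where $\kappa\in[0,\infty]$. The value $\kappa=\infty$ imposes
no restriction. We write $\dist$ for the distance and $\Exp$ for the exponential
mapping. Operators and multilinear forms carry the operator norm. The letter $C$
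denotes an absolute constant that may change from line to line.

\begin{definition}[$(\eg,\eh)$-optimality]\label{def:opt}
A point $x\in\M$ is $(\eg,\eh)$-optimal if
\[
\|\grad f(x)\|\le\eg\quad\text{and}\quad\lambda_{\min}(\Hess f(x))\ge-\eh .
\]
\end{definition}

\begin{definition}[queries and algorithms]
A query is a pair $(i,x)$, and its answer is
$(f_i(x),\grad f_i(x),\Hess f_i(x))$. An algorithm knows $\M$, $n$, an initial
point $x_0$ and the constants below. It chooses its queries and its output by
measurable rules from earlier answers and its own randomness. Indices may be
reused. Only queries are counted.
\end{definition}

The class of problems is given by positive constants $\Delta,L,K_g,K_H$ and the
following assumptions, imposed for all $x\in\M$ and $\eta\in T_x\M$.

\medskip
\noindent\textbf{(A1)} $f(x_0)-\inf f\le\Delta$, and
\[
\big|f(\Exp_x\eta)-f(x)-\ip{\grad f(x)}{\eta}
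-\tfrac12\ip{\Hess f(x)[\eta]}{\eta}\big|\le\tfrac L6\|\eta\|^3 .
\]
\noindent\textbf{(A2)} $\frac1n\sum_i\|\grad f_i(x)-\grad f(x)\|^2\le K_g^2$.

\smallskip
\noindent\textbf{(A3)} $\frac1n\sum_i\|\Hess f_i(x)\|^2\le K_H^2$.

\begin{remark}
The cubic bound in (A1) follows from $\|\nabla\Hess f\|\le L$, and our hard
instances have this stronger property. Assumptions (A2) and (A3) are mean-square
versions of the uniform bounds used in \cite{KM,LW}. Note that (A3) gives
$\|\Hess f\|\le K_H$.
\end{remark}

We set $\ell:=K_g/K_H$, $\chi:=\min\{\sqrt\kappa,L/\eh\}$, and
$Q:=Q_0+Q_1+Q_2+Q_3$, where
\[
Q_0:=\frac{K_g^2}{\eg^2}+\frac{K_H^2}{\eh^2},\qquad
Q_1:=\frac{\Delta K_gK_H}{\eg^3},\qquad
Q_2:=\frac{\Delta L^2K_H^2}{\eh^5},\qquad
Q_3:=\frac{\Delta K_gK_H\chi}{\eg^2\eh}.
\]
The first lemma is the usual median-of-means estimate; see \cite{HS}.

\begin{lemma}\label{lem:est}
Let $Z$ be a random vector in, or a random self-adjoint operator on, a
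$d$-dimensional Euclidean space, with $\E\|Z-\E Z\|^2\le K^2$. Let
$0<\delta\le K$ and $0<p\le\frac12$. There is an estimate $\Est(Z;K,\delta)$,
using at most $CK^2\delta^{-2}\log(2d)\log(1/p)$ independent copies of $Z$,
that is within $\delta$ of $\E Z$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
The mean $\bar Z$ of $b$ copies satisfies
$\E\|\bar Z-\E Z\|^2\le CK^2\log(2d)/b$. For operators this follows from
symmetrization and the matrix Khintchine inequality
$\E\|\sum_s\pm A_s\|^2\le C\log(2d)\|\sum_sA_s^2\|$ \cite{Tropp}.
Choose $b$ so that $\|\bar Z-\E Z\|\le\delta/3$ with probability at least $3/4$,
and form $\lceil8\log(1/p)\rceil$ independent such means. By Hoeffding's
inequality, with probability at least $1-p$ more than half of them are within
$\delta/3$ of $\E Z$. In that case some mean is within $2\delta/3$ of more than
half of the means, and any such mean is within $\delta$ of $\E Z$. Return such a
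mean, or zero if there is none.
\end{proof}

Curvature enters the upper bound only through the next lemma, a symmetrized form
of a comparison inequality of Zhang and Sra \cite{ZS}.

\begin{lemma}\label{lem:dist}
Let $x,z\in\M$, $\eta\in T_x\M$, $h:=\|\eta\|>0$, $d:=\dist(x,z)$ and
$d_\pm:=\dist(\Exp_x(\pm\eta),z)$. Then
\[
\tfrac12(d_+^2+d_-^2)\le d^2+2h^2\big(1+d\min\{\sqrt\kappa,1/h\}\big).
\]
\end{lemma}

\begin{proof}
Put $s:=\sqrt\kappa$. If $sh\ge1$ or $d=0$, use $d_\pm\le d+h$. Suppose that
$0<sh<1$ and $d>0$. By Toponogov's theorem \cite[Theorem 2.2]{CE}, the endpoints
of a geodesic hinge with one minimal side are no farther apart than those of the
corresponding hinge in the plane of curvature $-\kappa$. Our two hinges at $x$
have supplementary angles, so the hyperbolic law of cosines gives
\[
\tfrac12(\cosh sd_++\cosh sd_-)\le\cosh sd\,\cosh sh .
\]
The function $u\mapsto(\operatorname{arccosh}u)^2$ is increasing and concave,
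since its derivative at $u=\cosh r$ is $2r/\sinh r$. Hence
\[
\tfrac12s^2(d_+^2+d_-^2)\le s^2d^2+2sd\coth(sd)(\cosh sh-1)
\le s^2d^2+2(1+sd)s^2h^2 .
\]
The case $\kappa=0$ follows by letting $s\downarrow0$.
\end{proof}

\section{Inexact Riemannian algorithm and its sample complexity}

In this section $\eg\le K_g$ and $\eh\le K_H$. The algorithm keeps reference
points $z_0,\dots,z_J$ and estimates $g_j$ of $\grad f(z_j)$. In every call of
$\Est$, the variables $i\in\{1,\dots,n\}$ and $s\in[0,1]$ are uniform and are
drawn afresh for each copy.

\begin{algorithm}[Inexact Riemannian algorithm with nested gradient estimates]
\label{alg}\

\noindent\textbf{Step 0.} Set $k:=0$, $J:=\lceil\log_2(8K_g/\eg)\rceil$,
$r_j:=2^{-j}\ell$ for $0\le j\le J$, and
\[
\delta:=\frac{\eg}{8(J+1)},\quad \alpha:=\frac{\eg}{2K_H},\quad
h:=\frac{\eh}{L},\quad I:=\frac{4\Delta}{\eg\alpha}+\frac{12\Delta}{\eh h^2},
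\quad p:=\frac1{16(I+1)}.
\]

\noindent\textbf{Step 1.} If $k=0$, let $j:=0$. Otherwise let $j$ be the least
index with $\dist(x_k,z_j)>r_j$; if there is none, go to Step 3.

\noindent\textbf{Step 2} (refresh at level $j$). If $j=0$, set
$g:=\Est(\grad f_i(x_k);K_g,\delta)$. If $j\ge1$, take a minimal geodesic
$\gamma:[0,1]\to\M$ from $z_{j-1}$ to $x_k$, let $P_s$ be the parallel transport
along it from $\gamma(s)$ to $x_k$, and set
\[
g:=P_0g_{j-1}+\Est\big(P_s\Hess f_i(\gamma(s))[\gamma'(s)];\,
K_Hr_{j-1},\,\delta\big).
\]
In both cases set $z_l:=x_k$ and $g_l:=g$ for all $l\ge j$.

\noindent\textbf{Step 3.} Let $G_k$ be the parallel transport of $g_J$ to $x_k$
along a minimal geodesic. If $\|G_k\|>\frac34\eg$, set
$\eta_k:=-\alpha G_k/\|G_k\|$ (a Cauchy step) and go to Step 5.

\noindent\textbf{Step 4.} Set $H_k:=\Est(\Hess f_i(x_k);2K_H,\eh/4)$. If
$\lambda_{\min}(H_k)\ge-\frac34\eh$, return $x_k$. Otherwise let $v_k$ be a unit
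eigenvector for $\lambda_{\min}(H_k)$, and set $\eta_k:=\pm hv_k$ with an
independent fair sign (an eigen step).

\noindent\textbf{Step 5.} Set $x_{k+1}:=\Exp_{x_k}\eta_k$, increase $k$ by one,
and go to Step 1.
\end{algorithm}

\begin{remark}
The two directions are those of the Cauchy point and the eigenpoint of the cubic
model in \cite{Xu,LW}. Here the step lengths are fixed and no function value is
used. No upper curvature bound and no bound on the injectivity radius is needed.
\end{remark}

A call of $\Est$ \emph{fails} if its error exceeds the requested accuracy. By
(A2), (A3) and Lemma~\ref{lem:est}, each call fails with conditional probability
at most $p$. Let $N$ be the first iteration in which a call fails or the
algorithm returns. Let $N_C$ and $N_E$ be the numbers of Cauchy and eigen steps
with $k<N$, so that $N=N_C+N_E$.

\begin{lemma}\label{lem:dec}
Assume (A1)--(A3). Then
\begin{equation}\label{dec}
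\frac{\eg\alpha}{4}\,\E N_C+\frac{\eh h^2}{12}\,\E N_E\le\Delta .
\end{equation}
With probability at least $7/8$, the algorithm returns an $(\eg,\eh)$-optimal
point at iteration $N$.
\end{lemma}

\begin{proof}
In Step 2 we have
\[
\grad f(x_k)=P_0\grad f(z_{j-1})+\int_0^1P_s\Hess f(\gamma(s))[\gamma'(s)]\,ds .
\]
Parallel transport is an isometry. Thus, as long as no call has failed, induction
gives $\|g_j-\grad f(z_j)\|\le(j+1)\delta$. At Step 3 we have
$\dist(x_k,z_j)\le r_j$ for all $j$, and so
\[
\|G_k-\grad f(x_k)\|\le(J+1)\delta+K_Hr_J\le\eg/4 .
\]
Also $\|H_k-\Hess f(x_k)\|\le\eh/4$. Hence a point returned before any failure is
$(\eg,\eh)$-optimal.

Let $k<N$. A Cauchy step decreases $f$ by at least
$\eg\alpha/2-K_H\alpha^2/2=\eg\alpha/4$. In an eigen step
$\ip{\Hess f(x_k)[v_k]}{v_k}\le-\eh/2$. Averaging (A1) over the sign removes the
linear term, so the conditional expected decrease is at least
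$\eh h^2/4-Lh^3/6=\eh h^2/12$. The event $\{k<N\}$ and the type of the step are
determined before the sign is drawn. Summing over $k<\min\{N,k'\}$ and letting
$k'\to\infty$ proves \eqref{dec}. In particular $\E N\le I$. Each iteration makes
at most two calls, so the probability of a failure is at most
$2p(\E N+1)\le1/8$.
\end{proof}

The next lemma counts the refreshes.

\begin{lemma}\label{lem:ref}
Let $M_j$ be the number of refreshes at level $j$ in iterations $1,\dots,N$. Then
\[
r_j^2\,\E M_j\le2\alpha r_j\,\E N_C
+\big(2\min\{h,\ell\}^2+2h^2\chi r_j\big)\E N_E .
\]
\end{lemma}

\begin{proof}
Follow the quantity $\Phi_j:=\min\{\dist(x,z_j),r_j\}^2$, where $x$ and $z_j$ are
the current iterate and reference point. It is zero after the initial refresh.
No refresh increases it, and a refresh at level $j$ decreases it by $r_j^2$. A
Cauchy step increases it by at most $2\alpha r_j$. An eigen step starts with
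$\dist(x,z_j)\le r_j$. By Lemma~\ref{lem:dist}, its conditional expected increase
is at most
\[
\min\{r_j^2,\,2h^2(1+\chi r_j)\}\le2\min\{h,\ell\}^2+2h^2\chi r_j .
\]
Since $\Phi_j\ge0$, summation as in Lemma~\ref{lem:dec} gives the claim.
\end{proof}

\begin{theorem}[complexity of Algorithm~\ref{alg}]\label{thm:up}
Assume (A1)--(A3). With probability at least $3/4$, Algorithm~\ref{alg} returns
an $(\eg,\eh)$-optimal point after at most
$CQ\log^4(2Q)\log(2\dim\M)$ queries.
\end{theorem}

\begin{proof}
Put $\Lambda:=\log(2\dim\M)\log(1/p)$. Since $K_g=K_Hr_0$, a refresh at any level
$j$ costs at most $C\Lambda K_H^2r_j^2/\delta^2$. The expected cost of iterations
$0,\dots,N$ is therefore at most
\[
C\Lambda\Big[(J+1)^2\frac{K_H^2}{\eg^2}\Big(\ell^2+\sum_jr_j^2\,\E M_j\Big)
+\frac{K_H^2}{\eh^2}(1+\E N_E)\Big].
\]
By \eqref{dec}, $K_H^2\eh^{-2}\E N_E\le12Q_2$. By Lemma~\ref{lem:ref},
\eqref{dec} and $\sum_jr_j\le2\ell$,
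\[
\frac{K_H^2}{\eg^2}\sum_jr_j^2\,\E M_j\le16Q_1+48Q_3+24(J+1)Q',\qquad
Q':=\frac{\Delta K_H^2}{\eg^2\eh}\min\Big\{1,\frac{\ell^2}{h^2}\Big\}.
\]
If $\ell\ge\eg/\eh$, then $Q'\le Q_1$. Otherwise
$Q'\le\Delta K_H^2/(\eh^3h^2)=Q_2$. Finally, $J+1$ and $\log(1/p)$ are at most
$C\log(2Q)$, because $K_g^2/\eg^2\le Q$ and $I\le12Q$. By Markov's inequality the
cost exceeds eight times its mean with probability at most $1/8$.
Lemma~\ref{lem:dec} completes the proof.
\end{proof}

\begin{remark}
If only $\|\grad f\|\le\eg$ is required, one returns at the start of Step 4. Then
$N_E=0$, and the cost is $\widetilde{\mathcal O}(K_g^2\eg^{-2}+Q_1)$ on every
complete manifold.
\end{remark}

\section{Lower bound for the sample complexity}

In this section we assume that
\begin{equation}\label{small}
\eg\le c\min\{K_g,\ L\ell^2,\ \Delta/\ell,\ K_H^2/L\},\qquad
\eh\le c\min\{K_H,\ L\ell,\ (\Delta L^2)^{1/3}\},
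\end{equation}
where $c\in(0,1)$ is a small absolute constant, chosen after all the constants in
the constructions. Then $Q_0\le Q_1+Q_2$. For functions on a Euclidean space,
$\nabla$ and $D^b$ denote the ordinary gradient and $b$-th derivative.

\subsection{Warped metrics}

Given finitely many smooth functions $a_\beta$ on a Euclidean space $\mathcal B$,
we equip the product of $\mathcal B$ and one line for each $\beta$ with the metric
\begin{equation}\label{metric}
g_{\mathcal B}+\sum_\beta e^{2a_\beta}\,d\zeta_\beta^2 ,
\end{equation}
where $g_{\mathcal B}$ is the Euclidean metric. Functions on $\mathcal B$ are
regarded as functions on this manifold. Their first derivatives then appear as
eigenvalues of their Riemannian Hessians.

\begin{lemma}\label{lem:warp}
The sectional curvatures of \eqref{metric} have absolute value at most
$\max_\beta(\|D^2a_\beta\|+\|\nabla a_\beta\|^2)$. For a smooth function $f$ on
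$\mathcal B$, we have $\grad f=\nabla f$, and $\Hess f$ is the orthogonal sum of
$D^2f$ and the diagonal operator with entries
$\mu_\beta(f):=\ip{\nabla a_\beta}{\nabla f}$. Moreover,
\begin{equation}\label{third}
\|\nabla\Hess f\|\le\|D^3f\|+\max_\beta\|D^2a_\beta\nabla f\|
+5\|\Hess f\|\max_\beta\|\nabla a_\beta\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_\beta:=e^{-a_\beta}\partial/\partial\zeta_\beta$, and let $X,Y$ be constant
fields on $\mathcal B$. Koszul's formula gives
\[
\nabla_XY=\nabla_XE_\beta=0,\qquad \nabla_{E_\beta}X=(Xa_\beta)E_\beta,\qquad
\nabla_{E_\beta}E_{\beta'}=-\delta_{\beta\beta'}\nabla a_\beta .
\]
It follows that the curvature operator is block diagonal. It is zero on
$\mathcal B\wedge\mathcal B$, it acts as
$-D^2a_\beta-\nabla a_\beta\nabla a_\beta^{\top}$ on $\mathcal B\wedge E_\beta$,
and it multiplies $E_\beta\wedge E_{\beta'}$ by
$-\ip{\nabla a_\beta}{\nabla a_{\beta'}}$. This proves the curvature bound. The
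expression for $\Hess f$ follows from the same formulas. Apart from $D^3f$, and
up to symmetry of the last two arguments, the only nonzero components of
$\nabla\Hess f$ are
\begin{align*}
(\nabla_X\Hess f)(E_\beta,E_\beta)
 &=\ip{D^2a_\beta\nabla f+D^2f\,\nabla a_\beta}{X},\\
(\nabla_{E_\beta}\Hess f)(E_\beta,X)
 &=\ip{D^2f\,\nabla a_\beta-\mu_\beta(f)\nabla a_\beta}{X}.
\end{align*}
Evaluating on three unit vectors and applying the Cauchy--Schwarz inequality to
the sums over $\beta$ yields \eqref{third}.
\end{proof}

\subsection{A finite sum with many hidden vectors}

Fix a smooth function $\theta:\R\to[0,1]$ with $\theta=1$ on $(-\infty,0]$,
$\theta=0$ on $[1,\infty)$, and $\theta'<0$ on $(0,1)$. For $y\in\R^m$ and
$R\ge1$ put
\[
q(y):=\theta(8\|y\|-1),\qquad
\pi_1(y):=\frac{y}{\|y\|}\int_0^{\|y\|}\theta(s-4)\,ds,\qquad
\pi_R(y):=R\pi_1(y/R).
\]
Thus $q=1$ for $\|y\|\le\frac18$ and $q=0$ for $\|y\|\ge\frac14$. The map $\pi_R$
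is the identity for $\|y\|\le4R$, and
\begin{equation}\label{pi}
\|\pi_R(y)\|\le\min\{\|y\|,5R\},\qquad \|D\pi_R\|\le1,\qquad
\|D^b\pi_R\|\le CR^{1-b}\quad(0\le b\le3).
\end{equation}
For $t\in\R^T$ and $1\le j\le T$ put
\[
\rho_j(t):=\theta(t_j-6)\,\theta\Big(\sum_{l<j}\theta(t_l-9)^2\Big).
\]
Call the least $j$ with $t_j<8$, if it exists, the \emph{active index} at $t$.
Every $\rho_j$ with $j$ not active vanishes near $t$. The first three derivatives
of $\rho_j$ are bounded by an absolute constant $C_1$. Indeed, let $S$ be the
inner sum. Only the region $S\le1$ matters, and there $\|\nabla S\|^2\le CS\le C$,
while $D^2S$ and $D^3S$ are diagonal with bounded entries.

Let $m:=32nT$. Take independent Gaussian vectors $V_{ij}\in\R^m$, for
$1\le i\le n$ and $1\le j\le T$, with mean zero and covariance
$\frac nm\mathrm{Id}$, and set $u_j:=\frac1n\sum_iV_{ij}$. For $t\in\R^T$ and
$y=(y_0,\dots,y_T)\in(\R^m)^{T+1}$ define
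\begin{align*}
F^0&:=\|y_0\|^2+\sum_{j=1}^T\Big[\tfrac12\|y_j\|^2
-\rho_j(t)\ip{\pi_1(y_0)}{\pi_1(y_j)}+B_1\omega(t_j-16q_j)-B_2q_j\Big],\\
F_i&:=F^0-\sum_{j=1}^T\rho_j(t)\ip{V_{ij}}{\pi_R(y_0)},\qquad
F:=\frac1n\sum_{i=1}^nF_i .
\end{align*}
Here $q_j:=q(y_j-u_j)$, $\omega(s):=\sqrt{1+s^2}$, and the absolute constants
$B_1,B_2$ are
\[
B_1:=2(1+15C_1),\qquad
B_2:=16B_1+\frac{7}{\min\{\|\nabla q(y)\|:\frac14\le q(y)\le\frac34\}} .
\]
Informally, while $j$ is active, $y_0$ is pulled towards $u_j$ and draws $y_j$
with it. The well $-B_2q_j$ then holds $y_j$ in place and $t_j$ advances, which
activates the next index. The next two lemmas show that a stationary point
contains all the $u_j$, and that finding each of them takes $n/2$ queries.

\begin{lemma}\label{lem:stat}
Suppose that $\|u_j\|\le2$ for all $j$, and that $\|\nabla_{y_j}F\|\le\frac1{24}$
at $(t,y)$ for $0\le j\le T$. Then $\|y_j\|\le3$ for $0\le j\le T$. If in
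addition $|\partial F/\partial t_j|\le1$ for all $j$, then
\begin{equation}\label{keys}
\|y_j-u_j\|<\tfrac14\qquad\text{for all }j=1,\dots,T.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y:=\max_{j\ge1}\|y_j\|$. Since $\sum_j\rho_j\le1$, the bound on
$\nabla_{y_0}F$ and \eqref{pi} give $2\|y_0\|\le Y+2+\frac1{24}$. If
$Y=\|y_j\|>3$, then $q_j$ vanishes nearby, and the bound on $\nabla_{y_j}F$ gives
$Y\le\|y_0\|+\frac1{24}$. Together these imply $Y\le\frac{17}8$, a contradiction.
Hence all blocks have norm at most $3$, and $\pi_1,\pi_R$ act as the identity
near them.

The terms containing the $\rho_l$ contribute at most $15C_1$ to
$|\partial F/\partial t_j|$. Under the additional hypothesis we thus have
$|\omega'(t_j-16q_j)|\le\frac12$, so $|t_j-16q_j|<1$. For $j\ge1$,
\[
\nabla_{y_j}F=y_j-\rho_jy_0-b_j\nabla q(y_j-u_j),\qquad
b_j:=B_2+16B_1\omega'(t_j-16q_j)\ge B_2-16B_1 .
\]
If $\frac14\le q_j\le\frac34$, this vector has norm at least $7-6=1$, which is
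excluded. So for each $j$, either $q_j<\frac14$ and $t_j<5$, or $q_j>\frac34$ and
$t_j>11$.

Suppose the first alternative occurs, and let $j$ be the least such index. Then
$\rho_j=1$ and the other $\rho_l$ vanish. With $z:=y_j-u_j$ we obtain
\[
\nabla_{y_0}F+2\nabla_{y_j}F
=(2y_0-y_j-u_j)+2\big(y_j-y_0-b_j\nabla q(z)\big)=z-2b_j\nabla q(z).
\]
Since $-\nabla q(z)$ is a nonnegative multiple of $z$, it follows that
$\|z\|\le\frac3{24}$. Then $q_j=1$, a contradiction. Hence every $q_j>\frac34$,
which gives \eqref{keys}.
\end{proof}

Let $\mathcal E$ be the event that, for each $j$, the matrix with rows
$V_{1j},\dots,V_{nj}$ has norm at most $2\sqrt n$. A standard Gaussian
$n\times m$ matrix has norm larger than $\sqrt n+\sqrt m+s$ with probability at
most $e^{-s^2/2}$ \cite{DS}. Hence $\Pr(\mathcal E)\ge1-Te^{-m/8}>0.9$. On
$\mathcal E$, for every unit vector $e$,
\begin{equation}\label{good}
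\|V_{ij}\|\le2\sqrt n,\qquad\|u_j\|\le2,\qquad
\frac1n\sum_i\ip{V_{ij}}{e}^2\le4 .
\end{equation}

\begin{lemma}\label{lem:info}
Suppose that a query $(i,t,y)$ reveals all derivatives of $F_i$ at $(t,y)$,
including the value. An algorithm making fewer than $nT/2$ queries outputs a
point satisfying \eqref{keys} with probability at most $0.1$.
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm and run it against the following simulated
oracle. Initially all indices $j$ are \emph{closed}. At a query $(i,t,y)$ with
active index $j$, the oracle exposes $V_{ij}$; if no index is active, it exposes
nothing. It answers using the formula for $F_i$ with $q_l$ replaced by zero for
every closed $l$. Afterwards, if at least $n/2$ of $V_{1j},\dots,V_{nj}$ have been
exposed, it exposes the rest and declares $j$ \emph{open}. All answers depend only
on exposed vectors.

Call a query or the output a \emph{hit} if $\|y_l-u_l\|\le\frac14$ for an index $l$
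that is closed at that time. The simulated and true runs agree until the first
hit. Some index is still closed at the end of the simulated run, since opening an
index takes at least $n/2$ queries at which it is active. Hence the true output
can satisfy \eqref{keys} only if the simulated run contains a hit.

Given the exposed vectors, the others remain independent with their original law.
So for closed $l$, the vector $u_l$ is conditionally Gaussian with covariance
$\sigma^2\mathrm{Id}$, where $\sigma^2\ge1/(2m)$. Among balls of a given radius,
the one centered at the mean has the largest probability. Chernoff's bound
therefore shows that any ball of radius $\frac14$ has probability at most
$(e^{7/8}/8)^{m/2}\le e^{-m/2}$. There are at most $nT$ points and $T$ indices to
consider, so a hit has probability at most $nT^2e^{-m/2}<0.1$.
\end{proof}

\subsection{Scaling and choice of the manifold}

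Let $0<w\le\ell$ and $R:=\ell/w$. We use the Euclidean coordinates
$\tau:=\ell t$ and $v:=wy$ on $\mathcal B$, take $x_0$ to be the origin, and set
\begin{equation}\label{scale}
f_i:=24\eg w\,F_i,\qquad
n:=\Big\lfloor\frac{c_1K_g^2}{\eg^2}\Big\rfloor,\qquad
T:=\Big\lfloor\frac{c_1\Delta}{\eg w}\Big\rfloor ,
\end{equation}
where $c_1>0$ is a small absolute constant. By \eqref{small}, $n,T\ge1$. A smaller
$w$ allows more hidden vectors, but it also makes the slopes in $\tau$ too small
to violate the gradient condition. The warping lets the Hessian condition detect
these slopes instead.

Let $\nu:=c_0\chi$, with a small absolute constant $c_0>0$. We consider three
cases.
\begin{itemize}
\item[(E)] $w:=\ell$ and $\M:=\mathcal B$.
\item[(W)] $w:=\eh\ell/(12\nu\eg)$, and $\M$ has the metric \eqref{metric} with
\[
a_{j,b}:=\theta(\|y_0\|-4)\sin(\nu\tau_j+b\pi/2),\qquad 1\le j\le T,\quad
b=0,1,2,3 .
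\]
\item[(H)] $w$ is as in (W), and $\kappa\le L/\eg$. We add coordinates
$\tau'_1,\dots,\tau'_T$ to $\mathcal B$, on which the $f_i$ do not depend, and use
\eqref{metric} with $a_{j,\pm}:=\nu(\tau'_j\pm\tau_j)$.
\end{itemize}
In case (W) the metric is bi-Lipschitz to a Euclidean one, so it is complete. In
case (H) the coordinates $(\tau'_j\pm\tau_j)/\sqrt2$ show that $\M$ is the product
of a Euclidean space and $2T$ hyperbolic planes of curvature $-2\nu^2$. Cases (W)
and (H) are used only when
\begin{equation}\label{range}
\frac{\eh}{\eg}\le\nu\le\frac{\eh^2\ell}{12\eg^2},
\qquad\text{which implies}\qquad \frac1\nu\le\frac{\eg}{\eh}\le w\le\ell .
\end{equation}

\begin{lemma}\label{lem:hard}
In each of the three cases, $\M$ has sectional curvature at least $-\kappa$. On
$\mathcal E$, the functions \eqref{scale} satisfy (A1)--(A3), and every
$(\eg,\eh)$-optimal point satisfies \eqref{keys}.
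\end{lemma}

\begin{proof}
\emph{Euclidean estimates.} We have $F(0)\le CT$. Since $\sum_j\rho_j\le1$ and
$\|y_0\|^2-2\|y_0\|\ge-1$, we also have $F\ge-CT$. Thus $f(x_0)-\inf f\le\Delta$
for small $c_1$.

Near any point, $F^0$ is a sum of functions of disjoint blocks of variables and at
most one coupling term. Hence $\|D^2F^0\|$, $\|D^3F^0\|$ and
$|\partial F^0/\partial t_l|$ are at most $C$. By \eqref{pi} and $wR=\ell$, for
$1\le b\le3$ the $b$-th derivative of $24\eg w\rho_j(t)\ip{V}{\pi_R(y_0)}$ with
respect to $(\tau,v)$ has norm at most $C\eg\|V\|\ell^{1-b}$. So \eqref{good} gives
\begin{equation}\label{eucl}
\begin{gathered}
\|D^2f\|\le\frac{C\eg}{w},\qquad \|D^3f\|\le\frac{C\eg}{w^2},\\
\|\nabla f_i-\nabla f\|\le C\sqrt{c_1}K_g,\qquad
\|D^2f_i-D^2f\|\le C\sqrt{c_1}K_H .
\end{gathered}
\end{equation}
This proves (A2) in all cases. With \eqref{small}, it also proves (A1) and (A3) in
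case (E).

\emph{Estimates in cases (W) and (H).} By \eqref{range},
$\|\nabla a_\beta\|\le C\nu$ and $\|D^2a_\beta\|\le C\nu^2$. By
Lemma~\ref{lem:warp}, the curvature is at least $-Cc_0^2\chi^2\ge-\kappa$.

Fix a point. Let $e$ be a unit vector with $y_0=\|y_0\|e$. Put
$s_i:=1+|\ip{V_{ij}}{e}|$ if $j$ is the active index, and $s_i:=1$ if there is
none. Then $\frac1n\sum_is_i^2\le10$ by \eqref{good}. Both $\pi_R(y_0)$ and
$D\pi_R(y_0)e$ are multiples of $e$. Therefore
$|\partial f_i/\partial\tau_l|\le C\eg s_i$ everywhere, and for $\|y_0\|\le5$,
\begin{equation}\label{local}
\Big|\frac{\partial f_i}{\partial\tau_l}\Big|
\le\frac{C\eg w}{\ell}s_i\le\frac{C\eh}{\nu}s_i,\qquad
|\ip{\nabla_{v_0}f_i}{e}|\le C\eg s_i,\qquad
\|\nabla_{v_0}f\|\le C\eg .
\end{equation}
Set $\Gamma:=\eh$ in case (W) and $\Gamma:=\nu\eg$ in case (H). Then
$\eg/w\le\eh\le\Gamma$. We claim that, for all $\beta$,
\begin{equation}\label{mu}
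|\mu_\beta(f_i)|\le C\Gamma s_i,\qquad \|D^2a_\beta\nabla f\|\le C\nu\Gamma .
\end{equation}
In case (H) this holds because
$\mu_{l,\pm}(f_i)=\pm\nu\,\partial f_i/\partial\tau_l$ and $D^2a_\beta=0$. In case
(W), the function $a_{l,b}$ vanishes for $\|y_0\|\ge5$ and depends only on $\tau_l$
and $\|v_0\|$. Using $1/w\le\nu$, we get
\begin{align*}
|\mu_{l,b}(f_i)|&\le\nu|\partial f_i/\partial\tau_l|
 +Cw^{-1}|\ip{\nabla_{v_0}f_i}{e}|,\\
\|D^2a_{l,b}\nabla f\|&\le C\nu\big(\nu|\partial f/\partial\tau_l|
 +w^{-1}\|\nabla_{v_0}f\|\big).
\end{align*}
Now \eqref{mu} follows from \eqref{local} and its average over $i$.

Averaging also gives $|\mu_\beta(f)|\le C\Gamma$. Lemma~\ref{lem:warp},
\eqref{eucl} and \eqref{mu} then yield
\[
\|\Hess f\|\le C\Gamma,\qquad \|\nabla\Hess f\|\le C\nu\Gamma,\qquad
\frac1n\sum_i\|\Hess f_i\|^2\le C(\Gamma^2+c_1K_H^2).
\]
In case (W), $\nu\Gamma\le c_0L$ and $\Gamma\le cK_H$. In case (H),
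$\nu\Gamma\le c_0^2L$ and $\Gamma^2\le L\eg\le cK_H^2$. So (A1) and (A3) hold when
the constants are small.

\emph{Optimal points.} At an $(\eg,\eh)$-optimal point the gradient condition
gives $\|\nabla_{y_j}F\|\le\frac1{24}$ for all $j$. Hence $\|y_0\|\le3$ by
Lemma~\ref{lem:stat}. In case (E) it also gives
$|\partial F/\partial t_j|\le\frac1{24}$. In case (W) the factor
$\theta(\|y_0\|-4)$ equals one near the point, so $\Hess f$ has the eigenvalues
\[
\nu\cos(\nu\tau_j+b\pi/2)\,\frac{\partial f}{\partial\tau_j},\qquad b=0,1,2,3 .
\]
In case (H) it has the eigenvalues $\pm\nu\,\partial f/\partial\tau_j$. In both
cases the Hessian condition forces
$|\partial f/\partial\tau_j|\le\sqrt2\,\eh/\nu$. As
$\partial f/\partial\tau_j=(2\eh/\nu)\,\partial F/\partial t_j$, we get
$|\partial F/\partial t_j|\le1$. Lemma~\ref{lem:stat} now gives \eqref{keys}.
\end{proof}

\subsection{The remaining Euclidean term and the main theorem}

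The next lemma adapts the chain of \cite{Arj} to finite sums and arbitrary
algorithms. The letters $n,T,m,w,R,u_j,F_i$ are redefined within its proof.

\begin{lemma}\label{lem:five}
There are an absolute constant $c_2>0$, a Euclidean space of dimension at most
$Q^C$, and an integer $n$ with the following property. Every algorithm making at
most $c_2Q_2$ queries has success probability less than $1/2$ on some problem
satisfying (A1)--(A3).
\end{lemma}

\begin{proof}
Fix a smooth even function $\Psi\ge0$ that vanishes on $[-\frac12,\frac12]$, is
convex on $[-1,1]$, is at least $1$ outside $(-1,1)$, and is constant outside
$[-2,2]$. For $1\le j\le T$, choose independently a uniform unit vector
$u_j\in\R^m$ and a uniform index $i_j\in\{1,\dots,n\}$. For $y\in(\R^m)^T$ put
$z_0:=1$, $z_j:=\ip{u_j}{\pi_R(y_j)}$, and
\begin{gather*}
\psi_j:=\Psi(z_{j-1})(\cos z_j-1),\qquad
\tilde\rho_j:=\theta\Big(\sum_{l\ge j}\big(1-\theta(8|z_l|-2)\big)^2\Big),\\
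F_i:=\tfrac18\|y\|^2+\sum_{j=1}^T
\big[1+(n\mathbf 1_{i=i_j}-1)\tilde\rho_j\big]\psi_j .
\end{gather*}
The average is $F=\frac18\|y\|^2+\sum_j\psi_j$. Each $\psi_j$ involves at most two
adjacent blocks, so $\|D^2F\|,\|D^3F\|\le C$. Also $F(0)-\inf F\le CT$. Near any
point at most one product $\tilde\rho_j\psi_j$ is nonzero, namely the one for which
$j-1$ is the last index with $|z_{j-1}|>\frac7{16}$. Its first two derivatives are
bounded by $C$, by the argument used for $\rho_j$. Since
$\frac1n\sum_i(n\mathbf 1_{i=i_j}-1)^2\le n$, the mean squares of
$\|\nabla F_i-\nabla F\|$ and $\|D^2F_i\|$ are at most $Cn$.

Set $f_i(x):=8\eh w^2F_i(x/w)$ and $x_0:=0$, where $w:=C_2\eh/L$ with a large
absolute constant $C_2$. By \eqref{small}, $w\le\ell$. Then (A1)--(A3) hold for
$n:=\lfloor c_3K_H^2/\eh^2\rfloor\ge1$ and
$T:=\lfloor c_3\Delta L^2/\eh^3\rfloor\ge1$, with a small absolute constant $c_3$.

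We have $\|\nabla_{y_j}F\|\ge\frac14\|y_j\|-C$. Take $R:=C_3+\eg/(\eh w)$ with $C_3$
large. Then an optimal point has $\|y_j\|<4R$ for all $j$. If it had $|z_T|\le1$,
let $j\ge1$ be the least index with $|z_j|\le1$. The second derivative of $F$ along
$u_j$ in block $j$ would be
\[
\tfrac14-\Psi(z_{j-1})\cos z_j+\Psi''(z_j)(\cos z_{j+1}-1)
\le\tfrac14-\cos1<-\tfrac14,
\]
where the $\Psi''$ term is absent if $j=T$. This would give
$\lambda_{\min}(\Hess f)<-2\eh$. So every optimal point has $|z_T|>1$.

Consider a simulated oracle with a state $j$, initially $1$. It answers a query
with index $i$ using the function
\[
\tfrac18\|y\|^2+\sum_{l<j}\big[1+(n\mathbf 1_{i=i_l}-1)\tilde\rho_l\big]\psi_l
+n\mathbf 1_{i=i_j}\psi_j,
\]
where $z_j,\dots,z_T$ are replaced by zero inside the $\tilde\rho_l$. It then
increases $j$ if $i=i_j$. In state $T+1$ it answers truthfully. Call a point a hit
if $|z_l|\ge\frac14$ for some $l\ge j$. The answer is correct unless the query is a
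hit. In state $j$ the earlier answers are independent of $u_j,\dots,u_T$. By
Chebyshev's inequality and \eqref{pi}, each query, and the output, is thus a hit
with probability at most $400TR^2/m$. For at most $nT/16$ queries and
$m:=\lceil4000nT^2R^2\rceil$, the total probability of a hit is at most $0.1$.

If there is no hit, success requires reaching state $T+1$. Until state $j$ is left,
the answers reveal about $i_j$ only that the indices tried in that state differ
from it. So state $j$ is left within $n/8$ queries with probability at most $1/8$.
To reach state $T+1$ in $nT/16$ queries, this must happen for at least $T/2$
states, which has probability at most $1/4$ by Markov's inequality. The average
success probability is therefore at most $0.35$. Finally, $nT\ge c_3^2Q_2/4$, and
$R\le CQ$ by \eqref{small}, so the dimension $mT$ is at most $Q^C$.
\end{proof}

\begin{theorem}[optimality of Algorithm~\ref{alg}]\label{thm:low}
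There is an absolute constant $c'>0$ with the following property. Let
$\kappa\in[0,\infty]$ and assume \eqref{small}. Then there are a complete manifold
$\M$ with sectional curvature at least $-\kappa$ and dimension at most $Q^C$, a
point $x_0\in\M$, and an integer $n$, such that every algorithm making at most
$c'Q$ queries finds an $(\eg,\eh)$-optimal point with probability less than $1/2$
on some problem \eqref{P} satisfying (A1)--(A3).

If $\kappa\le L/\eg$, then $\M$ can be taken to be a product of hyperbolic planes
and lines.
\end{theorem}

\begin{proof}
In cases (E), (W) and (H), the manifold does not depend on the $V_{ij}$, and a
query on $\M$ can be answered by one query to $F_i$. By Lemmas~\ref{lem:info}
and~\ref{lem:hard}, an algorithm making fewer than $nT/2$ queries succeeds with
probability at most $1/9$ conditionally on $\mathcal E$. The same bound then holds
on some fixed instance satisfying (A1)--(A3). By \eqref{scale},
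\[
nT\ge\frac{c_1^2\Delta K_g^2}{4\eg^3w}=
\begin{cases}
c_1^2Q_1/4&\text{in case (E)},\\
3c_0c_1^2Q_3&\text{in cases (W) and (H)}.
\end{cases}
\]
Together with Lemma~\ref{lem:five}, this gives lower bounds of order $Q_1$ and
$Q_2$ on Euclidean spaces, and one of order $Q_3$ whenever \eqref{range} holds.

Suppose that \eqref{range} fails. If $\nu<\eh/\eg$, then
$Q_3=Q_1\chi\eg/\eh\le Q_1/c_0$. If $\nu>\eh^2\ell/(12\eg^2)$, then
\[
Q_3=\frac{\Delta K_H^2\ell\chi}{\eg^2\eh}
\le\frac{12c_0\Delta K_H^2\chi^2}{\eh^3}\le12c_0Q_2 .
\]
Since $Q_0\le Q_1+Q_2$, the largest of the available lower bounds is always of
order $Q$. For the last assertion, use case (H) in place of case (W).
\end{proof}

Theorems~\ref{thm:up} and~\ref{thm:low} prove \eqref{rate}. We record the two
extreme cases and an intermediate one. Here $\widetilde\Theta$ hides logarithms of
the tolerances and of the dimension.

\begin{corollary}
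Fix $\Delta,L,K_g,K_H$, and let the tolerances be small. The worst-case sample
complexity of $(\eg,\eh)$-optimality is
\begin{itemize}
\item[(i)] $\widetilde\Theta(\eg^{-3}+\eh^{-5})$ over complete manifolds of
nonnegative sectional curvature;
\item[(ii)] $\widetilde\Theta(\eg^{-3}+\eg^{-2}\eh^{-2}+\eh^{-5})$ over all
complete manifolds.
\end{itemize}
For $\eg=\varepsilon$ and $\eh=\varepsilon^{3/5}$, these are
$\widetilde\Theta(\varepsilon^{-3})$ and $\widetilde\Theta(\varepsilon^{-16/5})$,
and the complexity over Hadamard manifolds is $\Omega(\varepsilon^{-31/10})$.
\end{corollary}

\begin{proof}
Take $\kappa=0$, $\kappa=\infty$ and $\kappa=L/\eg$, respectively.
\end{proof}

\begin{remark}
(i) Curvature multiplies $Q_1$ by the scale-invariant factor $1+\chi\eg/\eh$. If
$\kappa<\infty$ and all problem constants are fixed, the exponents are Euclidean,
since $\eg^{-2}\eh^{-1}\le\eg^{-3}+\eh^{-3}$. The larger exponents concern bounds
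that hold uniformly over manifolds.

(ii) Repeating every component equally often extends Theorem~\ref{thm:low} to
arbitrarily large $n$.

(iii) The curved instances satisfy (A3) in mean square only. Under the uniform
bounds of \cite{KM,LW}, Theorem~\ref{thm:up} still applies, but we do not claim
that it is sharp for that smaller class.
\end{remark}

\section{Application to joint diagonalization}

Let $\mathrm{St}(r,d):=\{U\in\R^{d\times r}:U^\top U=\mathrm{Id}\}$ carry the metric
$\ip{\xi}{\eta}=\operatorname{trace}(\xi^\top\eta)$. If $r=d$, we work in the
component of the initial point. For symmetric matrices
$A_1,\dots,A_n\in\R^{d\times d}$, the joint diagonalization problem considered in
\cite{KM,LW} is
\begin{equation}\label{JD}
\min_{U\in\mathrm{St}(r,d)}\frac1n\sum_{i=1}^nf_i(U),\qquad
f_i(U):=-\|\operatorname{diag}(U^\top A_iU)\|_F^2 .
\end{equation}
We normalize the data so that $\frac1n\sum_i\|A_i\|^4\le1$.

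\begin{corollary}
Let $\eg,\eh\in(0,1)$. With probability at least $3/4$, Algorithm~\ref{alg} finds an
$(\eg,\eh)$-optimal point of \eqref{JD} using
\[
\widetilde{\mathcal O}\big(r^{3/2}\eg^{-3}+r\,\eh^{-5}
+r^{3/2}\eg^{-2}\eh^{-1}\big)
\]
queries. The bound is independent of $n$ and logarithmic in $d$. For fixed $r$ it
is $\widetilde{\mathcal O}(\eg^{-3}+\eh^{-5})$.
\end{corollary}

\begin{proof}
Geodesics satisfy $\ddot U=-U\dot U^\top\dot U$ \cite{EAS}. Hence the second
fundamental form is $-U\operatorname{sym}(\xi^\top\eta)$, where
$\operatorname{sym}$ denotes the symmetric part. By the Gauss equation, the
sectional curvature of an orthonormal pair $\xi,\eta$ is
\[
\operatorname{trace}(\xi^\top\xi\,\eta^\top\eta)
-\|\operatorname{sym}(\xi^\top\eta)\|_F^2\ge-1 .
\]
The Euclidean gradient $-4A_iU\operatorname{diag}(U^\top A_iU)$ of $f_i$ has
operator norm at most $4\|A_i\|^2$. Since $f_i$ is the sum of $-(u^\top A_iu)^2$
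over the columns $u$ of $U$, we have $\|D^2f_i\|\le12\|A_i\|^2$ and
$|D^3f_i[\xi,\xi,\xi]|\le24\|A_i\|^2\|\xi\|_F^3$ on the manifold. Along a
unit-speed geodesic, the geodesic equation and its derivative show that $\ddot U$
and $\dddot U$ have nuclear norms at most $1$ and $3$. The chain rule gives
\[
|(f_i\circ U)''|\le(12+4)\|A_i\|^2,\qquad
|(f_i\circ U)'''|\le(24+36+12)\|A_i\|^2 .
\]
Also $-r\le f\le0$. Thus Theorem~\ref{thm:up} applies with $\kappa=1$, $\Delta=r$,
$K_g=4\sqrt r$, $K_H=16$ and $L=72$.
\end{proof}

\end{document}
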